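# Class Thresholds for Sceptical Counterfactual Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A *sceptical necessary reason* is a set of features such that changing all of them, to any other values, changes a classifier's decision. Amgoud and Cooper proved that no explainer can always provide one, by exhibiting a classifier and an instance that has none. This leaves open whether a better choice of classifier avoids the problem.

This paper answers the question for all finite domains, to within ten classes. Let the features have domain sizes $q_1,\dots,q_n$, and let $H=(\sum_i 1/q_i)^{-1}$. With fewer than $H$ classes, **every** classifier has an instance without such a reason. With at least $H+10$ classes, and no more classes than instances, an explicit classifier gives every instance a reason made of a single feature. Two classes suffice when $H\le 1/13$. The paper also bounds the fraction of explained instances, extends the impossibility to shallow decision trees on any number of features, and bounds the error that is unavoidable when reasons may fail occasionally.

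## 1 Introduction

Counterfactual explanations tell a user how a decision could have been different. Amgoud and Cooper [1] organized them into five types by means of nine axioms. They argue that *necessary reasons* suit human users particularly well when they exist. The statement "with any other job, Alice would have received a different offer" covers many changes at once and needs no list of replacement values.

The difficulty is existence. Theorem 1 of [1] lists seven incompatible sets of axioms. One consists of Success, Feasibility and Sceptical Validity, which together demand a sceptical necessary reason for every query. Its incompatibility is proved with one classifier on two features.

A designer, however, may be free to choose the classifier. If the class simply records the value of one feature, every instance has a reason, but this takes $\min_i q_i$ classes. We ask how far the impossibility can be strengthened: for which domain sizes and numbers of classes does it hold for *all* classifiers? The answer is governed by
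$$H=\Big(\frac1{q_1}+\dots+\frac1{q_n}\Big)^{-1},$$
which equals $q/n$ for $n$ domains of size $q$.

Write $k$ for the number of classes, which is at least two and at most the number of instances. There are five contributions.

1. **An impossibility for every classifier.** If $k<H$, at most a fraction $(k-1)/(H-1)<1$ of the instances have a sceptical necessary reason. For decision trees, only the features read along a path count.
2. **A construction that matches it to within ten classes.** If $k\ge H+10$, some classifier gives every instance a one-feature reason. This is the main result.
3. **The binary case.** A two-class classifier explaining every instance exists if $\sum_i1/q_i\ge13$, and does not exist if $\sum_i1/q_i<1/2$.
4. **Approximate validity.** Suppose a reason may fail for a fraction of the changes. With two classes and $n\ge4$ domains of size at least $3n$, the best worst-case failure rate is $2^{-\Theta(n)}$.
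5. **The other six sets.** For each of them, we determine exactly when some classifier avoids the impossibility.

Section 2 fixes notation. Sections 3 and 4 present the lower bound and the constructions. Section 5 relaxes validity, Section 6 compares the seven sets, and Section 7 reviews earlier work, including the combinatorial results closest to ours. All proofs are in the appendix.

## 2 Background

We use the setting of [1]. A *theory* consists of features $F=\{1,\dots,n\}$, finite domains of sizes $q_i\ge2$, and a set of $k\ge2$ classes. The *feature space* $X$ is the product of the domains, and its elements are *instances*. A *classifier* $\kappa$ is a surjection from $X$ onto the classes, so we assume $k\le|X|$ throughout. Fractions and expectations refer to uniform distributions.

For $x\in X$ and $S\subseteq F$, let
$$x\ominus S=\{y\in X : y_i\ne x_i \text{ if and only if } i\in S\}.$$

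**Definition 1.** A set $S\subseteq F$ is a *sceptical necessary reason* (SNR) of $x$ if $\kappa(y)\neq\kappa(x)$ for all $y\in x\ominus S$. The fraction of instances having an SNR is denoted by $\mathrm{ex}(\kappa)$. The classifier is *fully explainable* if $\mathrm{ex}(\kappa)=1$.

In [1] an SNR is written as the set of literals $(i,x_i)$ with $i\in S$, which carries the same information.

An *explainer* assigns a set of partial assignments to each query, that is, to each theory, classifier and instance $x$. Two axioms concern these sets:

- *Success*: the set is non-empty.
- *Equivalence*: instances of the same class receive the same set.

The others constrain each returned $E$, with instances viewed as sets of literals:

- *Non-Triviality*: $E\ne\emptyset$.
- *Feasibility*: $E\subseteq x$.
- *Coreness*: every instance of class $\kappa(x)$ contains $E$.
- *Sceptical Validity*: no $y$ with $x\setminus y=E$ has class $\kappa(x)$.
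- *Novelty*: $E\cap x=\emptyset$.
- *Strong Validity*: no instance containing $E$ has class $\kappa(x)$.
- *Weak Validity*: overwriting $x$ with $E$ changes the class.

**Definition 2.** A classifier *escapes* a set of axioms if some explainer satisfies them on all queries about that classifier.

Feasibility and Sceptical Validity say precisely that $E$ is an SNR. Hence $\kappa$ escapes {Success, Feasibility, Sceptical Validity} if and only if it is fully explainable.

Definition 1 makes sense for any map on $X$, and surjectivity is easily restored.

**Property 1.** *Every map on $X$ with at most $k$ values can be refined, by splitting its classes, into a classifier with exactly $k$ classes. Refinement preserves all SNRs.*

An *$i$-line* is a set of $q_i$ instances that agree outside feature $i$. Thus $\{i\}$ is an SNR of $x$ exactly when $x$ is the only instance of its class on its $i$-line.

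**Example 1.** Consider eight features, each with domain $\{0,\dots,99\}$, so that $H=12.5$. Let $\kappa(x)$ be the parity of the number of zeros in $x$. If $x_i=0$, then $\{i\}$ is an SNR. Hence $\mathrm{ex}(\kappa)\ge1-0.99^8>7.7\%$.

## 3 Impossibility for Every Classifier

In a *decision tree*, each internal node reads a feature and has one child per value. No feature is read twice on a path, and each leaf carries a class. Let $R(x)$ be the set of features read on input $x$.

Every classifier has such a tree, with $R(x)=F$. A tree using other single-feature tests, such as thresholds, can be put in this form without changing $R(x)$: branch on a feature's value the first time it is tested.

**Theorem 1.** *For every classifier $\kappa$ and every decision tree computing it,*
$$\mathrm{ex}(\kappa)\le(k-1)\Big(\mathbb E_x\prod_{i\in R(x)}\frac{q_i}{q_i-1}-1\Big).$$
*In particular:*

*(a) If $H>1$, then $\mathrm{ex}(\kappa)\le (k-1)/(H-1)$. No classifier is fully explainable when $k<H$.*

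*(b) If all domains have size at least $q$ and every path reads at most $d<q$ features, then $\mathrm{ex}(\kappa)\le (k-1)d/(q-d)$. No such classifier is fully explainable when $kd<q$.*

The theorem covers reasons of every size, including those containing features outside $R(x)$. Part (b) does not depend on the number of features.

**Example 1 (Cont).** Every two-class classifier satisfies $\mathrm{ex}(\kappa)\le(100/99)^8-1<8.4\%$, so the parity classifier is close to the best possible. Explaining all instances takes at least 13 classes.

## 4 Fully Explainable Classifiers

We now show that the threshold in Theorem 1(a) can hardly be raised. Reasons with a single feature are enough for this.

### 4.1 Pivotal Maps

**Definition 3.** Let $g$ be a map on a product of finite sets. Coordinate $i$ is a *pivot* of $x$ if every change of $x_i$ alone changes $g(x)$. The map is *pivotal* if every point has a pivot. We write
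$$(q_1,\dots,q_n)\to m$$
if a product of sets of these sizes has a pivotal map with at most $m$ values.

This relation survives decreasing a $q_i$, by restricting the map. It also survives adding a feature, by ignoring it. The key observation is that a pivotal map with $m$ values can stand in for a single feature with $m$ values.

**Property 2.** *Let $g_1,\dots,g_t$ be pivotal maps on disjoint sets of features, with values in $D_1,\dots,D_t$. If $h$ is pivotal on $D_1\times\dots\times D_t$, then $h(g_1,\dots,g_t)$ is pivotal.*

We use three building blocks. The first, part (a) below, is a known bound on star arboricity [5].

**Property 3.** *For all positive integers $r,p,q$:*

*(a) $(2r,2r)\to r+2$;*

*(b) $(p,q)\to\big\lceil \frac{pq}{p+q}\big\rceil+4$.*

**Property 4.** *If $r$ is a prime power, then $r^2$ features of size $r^2$ have a pivotal map with at most $r$ values.*

**Example 2.** Property 3(a) gives the following classifier, with two features of size six and five classes. Each entry is unique in its row or in its column.
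$$\begin{matrix}
4&5&1&2&1&3\\
5&4&2&1&3&1\\
2&1&4&5&2&3\\
1&2&5&4&3&2\\
3&1&3&2&4&5\\
1&3&2&3&5&4
\end{matrix}$$

### 4.2 The General Threshold

Property 3 combines domain sizes like resistances in parallel, with an additive loss. Merging $n$ features incurs this loss $n-1$ times, but later merges shrink earlier losses. The effect is clearest for equal domains.

**Proposition 1.** *If $n$ is a power of two and all domains have size $q\ge5$, then $(q,\dots,q)\to\lceil (q-4)/n\rceil+4$.*

**Example 1 (Cont).** Three rounds of pairwise merging reduce the size from 100 to 52, 28 and 16. The least number of classes of a fully explainable classifier therefore lies between 13 and 16.

For arbitrary domains, a suitable order of merges keeps the total loss bounded.

**Theorem 2.** *For all domain sizes, $(q_1,\dots,q_n)\to\lceil H\rceil+10$. Hence, if $k\ge H+10$, some classifier gives every instance a one-feature SNR.*

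The pivotal map is a formula with $n-1$ two-input gates, each given by Property 3(b). To find a reason, evaluate the formula and follow pivots from the output down to a feature.

The same construction shows that the fraction in Theorem 1(a) is asymptotically optimal as $H\to\infty$, uniformly over $2\le k<H$.

**Theorem 3.** *If $k<H$, then*
$$\frac{k-1}{H+11}\le\max_\kappa\ \mathrm{ex}(\kappa)\le\frac{k-1}{H-1}.$$

### 4.3 Two Classes

Theorem 2 says nothing about binary decisions. Property 4 removes the last few classes, at the price of a constant factor in $H$.

**Theorem 4.** *If $\sum_i1/q_i\ge13$, then $(q_1,\dots,q_n)\to2$. In particular, some two-class classifier is fully explainable.*

For domains of size $q$, Theorem 1 shows that such a classifier requires $(q/(q-1))^n\ge2$, and hence $n\ge(q-1)\ln2$. Theorem 4 shows that $n\ge13q$ is enough. A binary decision can thus be made fully explainable however large the domains are, and the number of features needed is linear in the domain size.

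These savings are unavailable to monotone classifiers.

**Proposition 2.** *Suppose that the domains and the classes are totally ordered. A monotone, fully explainable classifier has at least $\min_iq_i$ classes.*

## 5 Approximate Validity

One response to Theorem 1 is to let a reason fail for a small fraction of the changes.

**Definition 4.** The *validity error* of $\kappa$ is
$$\mathrm{err}(\kappa)=\max_{x\in X}\ \min_{S\subseteq F}\ \Pr_{y\in x\ominus S}[\kappa(y)=\kappa(x)].$$

It is zero exactly for fully explainable classifiers. Below the threshold, Theorem 1 shows that it is positive, but the resulting bound $1/|X|$ vanishes as the domains grow. The next bound does not.

**Theorem 5.**

*(a) If $k<H$, every classifier satisfies*
$$\mathrm{err}(\kappa)\ge\Big(\frac{1/k-1/H}{e}\Big)^n.$$

*(b) Let $n\ge4$, and let $m$ be the largest odd integer with $4m\le n$. For all domain sizes, some classifier satisfies $\mathrm{err}(\kappa)\le(3/4)^{m/2}$.*

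Consider two classes and $n\ge4$ domains of size $q$. The least error is zero when $q\le n/13$. When $q\ge3n$, it lies between $17^{-n}$ and $(3/4)^{m/2}$. Exact validity needs on the order of $q$ features, whereas error $\delta\le1/2$ is achievable with $O(\log(1/\delta))$ features for every $q$.

## 6 Comparison of the Seven Sets

The same question can be asked of each incompatible set in [1].

**Theorem 6.** *For every theory, the following table is correct.*

| Set | Axioms besides Success | Does some classifier escape? |
|---|---|---|
| $\mathtt I_1$ | Non-Triviality, Coreness | iff $k\ge\min_iq_i$ |
| $\mathtt I_2$ | Feasibility, Sceptical Validity | no if $k<H$; yes if $k\ge H+10$ or $H\le1/13$ |
| $\mathtt I_3$ | Novelty, Strong Validity | always |
| $\mathtt I_4$ | Non-Triviality, Feasibility, Novelty | never |
| $\mathtt I_5$ | Feasibility, Weak Validity | never |
| $\mathtt I_6$ | Non-Triviality, Equivalence, Feasibility | iff $k\ge\min_iq_i$ |
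| $\mathtt I_7$ | Non-Triviality, Equivalence, Novelty | always |

The table separates the three types of counterfactual that violate Success in [1]. With $n$ domains of size $q$, explaining all instances takes $q$ classes for global necessary reasons ($\mathtt I_1$), $q/n+O(1)$ classes for sceptical necessary reasons ($\mathtt I_2$), and two classes for sceptical sufficient reasons ($\mathtt I_3$).

## 7 Related Work

### 7.1 Counterfactual Explanations

The axioms, the seven sets and the notion of SNR are due to Amgoud and Cooper [1]. Contrastive explanations [8], called necessary reasons in [4], only require that *some* change of the chosen features alters the decision. They exist for every instance of a non-constant classifier.

Two later proposals obtain stronger guarantees by saying more about the new values. Ji and Darwiche [10] use literals that stand for sets of values. Ignatiev, Stuckey and Marques-Silva [9] specify new values together with the features that must stay fixed. Our results concern the case in which the new values are left unspecified.

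### 7.2 Combinatorial Antecedents

A classifier is fully explainable exactly when each class, viewed as a family of functions on $F$, has graph dimension [12] less than $n$. Haussler and Long's generalization of Sauer's lemma [7] bounds the size of such a family by $\prod_iq_i-\prod_i(q_i-1)$. Once this translation is made, the necessity of $k\ge H$ also follows from their result. Theorem 1 adds the asymptotically sharp bound on the explained fraction and the dependence on tree paths. Its proof, like that of Theorem 5(a), deletes points line by line, a device familiar from one-inclusion hypergraphs [3].

The size bound gives no partition of $X$. Its standard extremal sets have the form $\{x: x_i=a_i\text{ for some }i\}$, and fewer than $\min_iq_i$ of these never cover $X$. Theorem 2 shows that the counting bound is nevertheless attained, to within ten parts, in every dimension.

For two features, a pivotal map is a partition of the edges of a complete bipartite graph into star forests. The least number of parts is its star arboricity; see Algor and Alon [2]. Egawa et al. [5] determined it for equal sides, and Enomoto and Usami [6] studied complete bipartite graphs further. We claim no priority for two-feature bounds and prove Property 3 for completeness. Part (b) splits cells between rows and columns in the manner of complementary Beatty sequences. To our knowledge, the bounds for arbitrarily many features in Theorems 2 and 4 are new.

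The sum $\sum_i1/q_i$ also governs hat guessing on cliques [11]. There, each line selects one point and the selected points must cover the grid. A pivotal map must also give each point a value that occurs nowhere else on the line that selects it.

## 8 Conclusion

The incompatibility of Success, Feasibility and Sceptical Validity holds for every classifier when $k<H$, and can be escaped when $k\ge H+10$. The lower bound allows reasons of any size, while the construction uses one feature per reason. Longer reasons therefore save at most ten classes.

We have not determined the exact threshold inside this window, nor the best constant in Theorem 4. The classifiers of Section 4 are also designed solely to have reasons. How well fully explainable classifiers can fit given data remains open.

## Appendix A. Proofs of Properties

**Proof of Property 1.** While there are fewer than $k\le|X|$ non-empty classes, one of them has at least two elements and can be split. Instances in different classes remain in different classes, so SNRs are preserved. ∎

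**Proof of Property 2.** Given $x$, let $j$ be a pivot of $(g_1(x),\dots,g_t(x))$ for $h$, and let $i$ be a pivot of $x$ for $g_j$. Any change of $x_i$ changes $g_j$ and no other argument of $h$. It therefore changes the value of $h$. ∎

**Proof of Property 3.** Call the points *cells* and their images *colours*. Each cell must have a colour that is unique in its row or in its column.

(a) Index rows and columns by $\{1,\dots,r\}\times\{0,1\}$. Colour the cell in row $(a,s)$ and column $(b,t)$ as follows.

| | $s=t$ | $s\ne t$ |
|---|---|---|
| $a\ne b$ | $a$ | $b$ |
| $a=b$ | $r+1$ | $r+2$ |

In column $(b,t)$, the cells with $s=t$ have distinct colours, none equal to $b$ or $r+2$. All its other cells have colour $b$ or $r+2$. So each cell with $s=t$ is unique in its column.

In row $(a,s)$, the cells with $s\ne t$ have distinct colours, none equal to $a$ or $r+1$. All its other cells have colour $a$ or $r+1$. So each cell with $s\ne t$ is unique in its row.

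(b) Put $r=\lceil pq/(p+q)\rceil$, $\alpha=r/p$ and $\beta=r/q$. Then $\alpha,\beta\le1$ and $\alpha+\beta\ge1$. Write $\{z\}$ for the fractional part of a real number $z$.

For the cell in row $a\in\{0,\dots,p-1\}$ and column $b\in\{0,\dots,q-1\}$, put $u=\alpha a$ and $v=\beta b$. Give it an owner and a provisional colour:

- If $\{u+v\}<\alpha$, its column owns it and its colour is $\lfloor u+\{v\}\rfloor \bmod r$.
- Otherwise, its row owns it and its colour is $\lfloor v+\{u\}\rfloor\bmod r$.

*The cells owned by one line have distinct provisional colours.* Along a column, the $p$ numbers $u+\{v\}$ are equally spaced on the circle $\mathbb R/r\mathbb Z$, with gap $\alpha$. An owned cell of colour $c$ corresponds to a number in the arc $[c,c+\alpha)$, which contains at most one of them.

Along a row, the $q$ numbers $v+\{u\}$ are equally spaced with gap $\beta$. An owned cell of colour $c$ corresponds to a number in $[c+\alpha,c+1)$. This arc has length $1-\alpha\le\beta$, so it too contains at most one.

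*Conflicts with cells not owned by the line.* In a column, such cells have provisional colour $\lfloor v\rfloor$ or $\lfloor v\rfloor+1$ modulo $r$. The column owns at most two cells with these provisional colours. Recolour those owned cells with distinct members of a new pair $\{c_1,c_2\}$.

Likewise, a row owns at most two cells of provisional colour $\lfloor u\rfloor$ or $\lfloor u\rfloor+1$ modulo $r$. Recolour them with distinct members of another new pair $\{c_3,c_4\}$. The same four new colours serve for all lines.

The cells owned by a column still have distinct colours. None of these is $c_3$, $c_4$, or the residue of $\lfloor v\rfloor$ or $\lfloor v\rfloor+1$, while every other cell of the column has one of those colours. So each cell owned by a column is unique in it. The same argument applies to rows, and at most $r+4$ colours are used. ∎

**Proof of Property 4.** Let $K$ be the field with $r^2$ elements, and write $\bar z=z^r$. The map $z\mapsto\bar z$ is an automorphism of order two. Its fixed field $K_0$ has $r$ elements.

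Take one feature $x_a\in K$ for each $a\in K$. Put $s=\sum_{a\in K}x_a$ and
$$g(x)=s\bar s-\sum_{a\in K}\big(\bar a\,x_a+a\,\overline{x_a}\big)\in K_0 .$$
Adding $t\ne0$ to the feature with index $a=s$ changes $g$ by
$$(s+t)(\bar s+\bar t)-s\bar s-(\bar st+s\bar t)=t\bar t\ne0.$$
That feature is therefore a pivot of $x$. ∎

## Appendix B. Proofs of Propositions

**Proof of Proposition 1.** Let $r=\lceil(q-4)/n\rceil$. It suffices to treat domains of size $rn+4\ge q$. For $j\ge1$, Property 3(a) gives
$$(r2^j+4,\ r2^j+4)\to r2^{j-1}+4. \tag{1}$$
Merge the features in pairs for $\log_2n$ rounds, using Property 2. The result has at most $r+4$ values. ∎

**Proof of Proposition 2.** Identify the domains with $\{1,\dots,q_i\}$ and suppose that $k<\min_iq_i$. The classes of the diagonal instances $(t,\dots,t)$ form a monotone sequence with more than $k$ terms. So two consecutive terms, say for $t$ and $t+1$, coincide.

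By monotonicity, $\kappa$ is constant on $\{t,t+1\}^n$. This box meets $(t,\dots,t)\ominus S$ for every $S$, so $(t,\dots,t)$ has no SNR. ∎

## Appendix C. Proofs of Theorems

**Proof of Theorem 1.** For a node $v$, let $X_v$ be the set of instances reaching it, and let $F_v$ be the set of features not read strictly above it. Say that $x\in X_v$ is *stuck at $v$* if no subset of $F_v$ is an SNR of $x$. Let $e_v$ be the fraction of $X_v$ that is not stuck at $v$, and put
$$\Lambda_v=\mathbb E_{x\in X_v}\prod_{i\in R(x)\cap F_v}\frac{q_i}{q_i-1}.$$
We prove, from the leaves upwards, that
$$e_v+k-1\le(k-1)\Lambda_v. \tag{2}$$
At the root this is the claimed inequality.

If $v$ is a leaf, then $\kappa$ is constant on $X_v$, and $x\ominus S$ is a non-empty subset of $X_v$ for all $x\in X_v$ and $S\subseteq F_v$. Hence $e_v=0$ and $\Lambda_v=1$.

Now let $v$ read feature $i$, and write $q=q_i$. *Mark* each instance of $X_v$ that is stuck at the child it reaches.

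Suppose that $x\ne x'$ are marked, have the same class, and lie on one $i$-line. For each $S\subseteq F_v\setminus\{i\}$, both $x\ominus S$ and $x'\ominus S$ contain an instance of that class. Since $x'\ominus S\subseteq x\ominus(S\cup\{i\})$, it follows that $x$ is stuck at $v$.

Fix an $i$-line in $X_v$. Let $u$ be its number of unmarked instances, and let $s$ be the number of classes with exactly one marked instance on it. By the previous paragraph, at most $u+s$ of its instances are not stuck at $v$. Moreover,
$$s(q-1)\le u+q(k-1).$$
This is clear if $s\le k-1$. If $s=k$, the line has exactly $k$ marked instances, so $u=q-k$ and equality holds. Rearranging gives
$$\frac{u+s}{q}+k-1\le\frac q{q-1}\Big(\frac uq+k-1\Big).$$

The average of $u/q$ over the $i$-lines of $X_v$ equals the average of $e_w$ over the children $w$ of $v$. By induction,
$$e_v+k-1\le\frac q{q-1}\,\mathbb E_w[e_w+k-1]\le(k-1)\frac q{q-1}\,\mathbb E_w\Lambda_w=(k-1)\Lambda_v.$$
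This proves (2).

For (a), use $\prod_i(1-1/q_i)\ge1-1/H$, which bounds the expectation by $H/(H-1)$. For (b), use $(1-1/q)^d\ge1-d/q$, which bounds it by $q/(q-d)$. ∎

**Proof of Theorem 2.** We show by induction on $n$ that $(q_1,\dots,q_n)\to m$ for some integer $m<H+11$. Any such integer is at most $\lceil H\rceil+10$. For $n=1$, the identity map gives $m=q_1=H$.

Let $n\ge2$. Give feature $i$ the *share* $H/q_i$, so that the shares sum to 1. Split $F$ into non-empty parts $F_1,F_2$, of total shares $\theta$ and $1-\theta$, as follows.

- *Case A: some feature has share at least $0.3$.* Let $F_1$ consist of that feature alone.
- *Case B: all shares are below $0.3$.* Add features to $F_1$ until its share is at least $0.35$. Then $0.35\le\theta<0.65$.

The values of $H$ for the two parts are $H/\theta$ and $H/(1-\theta)$. By induction, the parts have pivotal maps into sets of sizes
$$m_1\le H/\theta+\varepsilon,\qquad m_2\le H/(1-\theta)+11,$$
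where $\varepsilon=0$ in Case A and $\varepsilon=11$ in Case B. Properties 2 and 3(b) give a pivotal map on all the features with at most $m=\lceil m_1m_2/(m_1+m_2)\rceil+4$ values.

We now use Thomson's inequality for parallel resistances:
$$\frac{m_1m_2}{m_1+m_2}\le\theta^2m_1+(1-\theta)^2m_2.$$
It holds because the right side minus the left side equals $(\theta m_1-(1-\theta)m_2)^2/(m_1+m_2)$. Therefore
$$m<H+\varepsilon\theta^2+11(1-\theta)^2+5.$$
In Case A, the terms after $H$ sum to at most $11\cdot0.49+5<11$. In Case B, they sum to at most $11(0.35^2+0.65^2)+5=10.995$. This completes the induction.

Finally, an integer $k\ge H+10$ satisfies $k\ge\lceil H\rceil+10$, so Property 1 supplies the classifier. ∎

**Proof of Theorem 3.** The upper bound is Theorem 1(a). For the lower bound, take the pivotal map of Theorem 2, and let $m<H+11$ be the number of values it takes. By Property 1 and Theorem 1(a), $m>k$.

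Keep its $k-1$ largest classes and merge the others into one. Instances in the kept classes retain their pivots, and they form at least a fraction $(k-1)/m$ of $X$. ∎

**Proof of Theorem 4.** We may enlarge domains, since a pivotal map can be restricted afterwards. Turn each feature into an *item* with a size and a weight:

- If $q_i\le4$, the item has size 4 and weight 16.
- Otherwise it has size $12\cdot2^j+4$ and weight $2^{-j}$, where $j\ge0$ is least with $q_i\le12\cdot2^j+4$.

Each weight is at least $5/q_i$. This is immediate when $q_i\le16$. When $j\ge1$, it follows from $q_i>6\cdot2^j$. The total weight is thus at least 65.

By Property 2, a group of items may be replaced by the output of a pivotal map on them. Apply the following replacements for as long as possible:

- For $j\ge1$, replace two items of size $12\cdot2^j+4$ by one of size $12\cdot2^{j-1}+4$, using (1).
- Replace sixteen items of size 16 by one of size 4, using Property 4 with $r=4$.

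Give each new item the weight associated with its size. Both replacements then preserve the total weight and reduce the number of items.

At the end there are at most fifteen items of size 16, and at most one of each larger size. These have total weight less than 16. The items of size 4 therefore have total weight more than 48, so there are at least four of them. Apply Property 4 with $r=2$ to four such items, and ignore the rest. ∎

**Proof of Theorem 5.** (a) Let $A$ be a largest class, and let $p(x,S)$ be the fraction of $x\ominus S$ lying in $A$. We construct sets $A=A_0\supseteq A_1\supseteq\dots\supseteq A_n$ and positive functions $g_i$ on $A_i$ such that
$$p(x,S)\ge g_i(x)\quad\text{for all }x\in A_i\text{ and }S\subseteq\{1,\dots,i\}. \tag{3}$$

Start with $g_0=1$. At step $i$, consider each $i$-line that meets $A_{i-1}$. List its points in $A_{i-1}$ as $y^0,y^1,\dots$ in non-increasing order of $g_{i-1}$, and delete $y^0$. For $j\ge1$, keep $y^j$ and set
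$$\rho_i(y^j)=j,\qquad g_i(y^j)=g_{i-1}(y^j)\,j/q_i.$$

To check (3), let $x=y^j$. If $i\notin S$, it follows from $g_i\le g_{i-1}$. If $i\in S$, then $x\ominus S$ is the disjoint union of the $q_i-1$ equally large sets $y\ominus(S\setminus\{i\})$, where $y\ne x$ ranges over the line. Each of $y^0,\dots,y^{j-1}$ satisfies $p(y,S\setminus\{i\})\ge g_{i-1}(x)$. Hence $p(x,S)\ge j\,g_{i-1}(x)/(q_i-1)\ge g_i(x)$.

Step $i$ deletes at most $|X|/q_i$ points. Thus $b=|A_n|/|X|$ satisfies $b\ge1/k-1/H>0$.

Fix $i$, and put $r_L=|A_n\cap L|$ for each $i$-line $L$. The mean of $r_L$ is $bq_i$. On $A_n\cap L$, the values of $\rho_i$ are distinct positive integers. Using $r!\ge(r/e)^r$ and the convexity of $r\ln(r/e)$, taken to be 0 at $r=0$, we get
$$\sum_{x\in A_n}\ln\rho_i(x)\ge\sum_L\ln (r_L!)\ge\sum_Lr_L\ln\frac{r_L}e\ge|A_n|\ln\frac{bq_i}e.$$

Since $g_n=\prod_i(\rho_i/q_i)$, the mean of $\ln g_n$ over $A_n$ is at least $n\ln(b/e)$. Some $x\in A_n$ therefore has $g_n(x)\ge(b/e)^n$, and (3) gives the claim.

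(b) For each $i$, choose a map $\pi_i$ from the domain of $i$ to a four-element set, with all fibres of size at most $\lceil q_i/4\rceil$. A uniformly random change of $x_i$ preserves $\pi_i(x_i)$ with probability at most
$$\frac{\lceil q_i/4\rceil-1}{q_i-1}\le\frac14.$$

Form $m$ disjoint blocks of four features. In each block, apply the maps $\pi_i$ and then the pivotal map of Property 4 with $r=2$, obtaining one bit. Let $\kappa(x)$ be the majority of these $m$ bits.

Given $x$, let $S$ contain one feature from each block whose bit equals $\kappa(x)$, namely a pivot of that block's image under the $\pi_i$. Choose $y$ uniformly in $x\ominus S$. The bits of these blocks change independently, each with probability at least $3/4$, and the other bits do not change.

The number of bits of $y$ equal to $\kappa(x)$ is thus stochastically dominated by $Z\sim\mathrm{Bin}(m,1/4)$. Hence
$$\Pr[\kappa(y)=\kappa(x)]\le\Pr[Z\ge m/2]\le\frac{\mathbb E\,3^Z}{3^{m/2}}=\frac{(3/2)^m}{3^{m/2}}=(3/4)^{m/2}.$$
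Refining $\kappa$ to exactly $k$ classes cannot increase the error. ∎

**Proof of Theorem 6.** The row for $\mathtt I_2$ follows from Theorems 1, 2 and 4, together with Property 1.

*Sets $\mathtt I_1$ and $\mathtt I_6$.* Either set forces each class to have a literal shared by all its instances. For $\mathtt I_1$ this comes from Coreness, and for $\mathtt I_6$ from Equivalence and Feasibility. Choose one such literal per class. If $k<\min_iq_i$, some instance avoids all $k$ literals and so belongs to no class, a contradiction.

Conversely, suppose $k\ge q_i$ for some $i$. Refine $x\mapsto x_i$ to $k$ classes, and return the single explanation $\{(i,x_i)\}$. This satisfies both sets.

*Sets $\mathtt I_3$ and $\mathtt I_7$.* Take distinct values $v,v'$ of feature 1. Refine the partition into $\{x_1=v\}$ and $\{x_1\ne v\}$ to $k$ classes. Return the single explanation $\{(1,v')\}$ on the first part, and $\{(1,v)\}$ on the second. This satisfies both sets.

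*Sets $\mathtt I_4$ and $\mathtt I_5$.* The arguments of [1] already apply to every query. A non-empty set cannot be both contained in $x$ and disjoint from $x$, and overwriting $x$ with a subset of itself leaves it unchanged. ∎
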